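# The Worst-Case Runtime of Iteration-Best ACO and the *n*-bit Trap Problem

Claude

*Autonomous unpublished manuscript*

Abstract—**Deceptive problems are commonly regarded as the worst case of ant colony optimization (ACO). We prove a quantitative form of this belief for the MAX-MIN Ant System on $n$-bit strings with iteration-best update, pheromone limits $1/n$ and $1-1/n$, and evaporation rate $\rho\ge2^{-\sqrt n}$. For every fixed number $m\ge2$ of ants, the largest expected runtime over all fitness functions is $\Theta(\min\{n,1/\rho\})^n$, and the $n$-bit trap attains it up to the constant in the base. We also treat growing colonies with $m=n^{o(1)}$ and $\rho=n^{-a}$. For $a\ge1/2$, the worst case and the trap both take time $n^{(\min\{a,1\}+o(1))n}$. For $0<a<1/2$, both take time $n^{(a+o(1))n}$ if $m=o(\ln n)$, but $n^{(1-a+o(1))n}$ if $m\ge\ln^5n$.**

Index Terms—**ant colony optimization, deceptive problems, *n*-bit trap problem, worst-case runtime**

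## I. INTRODUCTION

Ant colony optimization [1] builds solutions at random from pheromone values and reinforces the good ones. One of its main variants is the MAX-MIN Ant System (MMAS) [2], which keeps the pheromone between two limits. The lower limit ensures convergence in value, meaning that an optimum is eventually generated [3]. On $n$-bit strings with the usual limit $1/n$, this argument bounds the expected runtime by $n^n$.

Sharper estimates are known for particular problems. Neumann, Sudholt and Witt [4] studied the MMAS in which the best ant of each iteration deposits pheromone. They proved that two ants optimize OneMax in $O(n\log n)$ iterations for a suitable $\rho=\Theta(1/(\sqrt n\log n))$. Sudholt and Witt [5] gave a matching lower bound.

At the other extreme lie the deceptive problems of Blum and Dorigo [6]. Chen, Sun and Wang [7] studied the $n$-bit trap on the premise that its runtime bounds the runtime of ACO on arbitrary problems, but did not prove this premise. They also gave an estimate of $O(n\log n)$ iterations for an MMAS on the trap. That argument lets the pheromone follow the string closest to the optimum, which the fitness of the trap does not reward. For the MMAS studied here, no polynomial estimate holds (Lemma 2).

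The worst case is better understood for evolutionary algorithms (EAs). Droste, Jansen and Wegener [8] proved that the bound $n^n$ is tight for the (1+1) EA on the trap. He, Chen and Yao [9] constructed the hardest functions for elitist (1+1) EAs. Doerr [10] proved exponential upper bounds for several heuristics on restricted classes, such as weakly monotonic functions. He observed that a trivial $n^{O(n)}$ is otherwise almost always the best bound available. For iteration-best MMAS on arbitrary functions, we know of no earlier bound below $n^{(1-o(1))n}$ with polynomially many ants.

This paper shows that, for any fixed number $m\ge2$ of ants and $\rho\ge2^{-\sqrt n}$, the worst case of this algorithm is $\Theta(\min\{n,1/\rho\})^n$. The trap has a runtime of the same form, so the premise of [7] is correct up to the constant in the base. In particular, the setting that solves OneMax in $O(n\log n)$ iterations solves every problem in expected time $n^{n/2+o(n)}$, about the square root of the worst case of the (1+1) EA. We also show that, for $\rho=n^{-a}$ with $0<a<1/2$, increasing the colony from two ants to $\ln^5n$ ants raises the exponent from $a$ to $1-a$.

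Section II defines the algorithm and the trap. Section III proves lower bounds on the trap, and Section IV proves upper bounds on arbitrary problems. Section V combines them, and Section VI concludes.

## II. MMAS AND THE N-BIT TRAP PROBLEM

Let $f:\{0,1\}^n\to\mathbb R$ be a fitness function to be maximized. The two pheromone values of bit $j$ sum to one, and $q_j$ denotes the one belonging to the value 1. Initially $q_j=1/2$.

In each iteration, $m$ ants independently construct strings, setting each bit $j$ to 1 independently with probability $q_j$. The *winner* $X$ is the fittest of these strings, with ties going to the ant of lowest index. The new pheromone $q'$ is given by

$$\tilde q_j=(1-\rho)q_j+\rho X_j,\qquad q_j'=\min\{\max\{\tilde q_j,1/n\},\,1-1/n\}.\tag{1}$$

This is the algorithm of [4, 5]. The truncation in (1) satisfies

$$|q_j'-\tilde q_j|\le\frac\rho n,\qquad \frac{\tilde q_j}{q_j'}\le1+\frac{2\rho}n,\qquad\frac{1-\tilde q_j}{1-q_j'}\le1+\frac{2\rho}n.\tag{2}$$

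**Definition 1 (runtime)** $T(f)$ is the expected number of iterations until some ant constructs an optimum of $f$. The worst-case runtime is $T^*=\sup_fT(f)$.

**Definition 2 (*n*-bit trap)** Let $|x|$ be the number of ones in $x$. Then $\mathrm{trap}(1^n)=n+1$, and $\mathrm{trap}(x)=n-|x|$ for $x\ne1^n$.

This is the function of [7] with 0 and 1 exchanged.

Throughout the paper, $n$ is sufficiently large and

$$2\le m\le2^{\sqrt n},\qquad2^{-\sqrt n}\le\rho\le1.\tag{3}$$

The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write

$$L=\ln n,\qquad s=\sum_jq_j,\qquad v_j=q_j(1-q_j),\qquad V=\sum_jv_j,\qquad k=\#\{j:q_j\ge1/2\}.$$

Note that $1/2\le V\le s$. The string of a single ant is denoted by $Y$. A *neutral bit* is a process that follows (1) with $X_j=1$ having conditional probability $q_j$, as if there were no selection.

## III. LOWER BOUNDS ON THE N-BIT TRAP PROBLEM

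Until the optimum of the trap appears, the winner is an ant with the fewest ones. In this section we study the process that always selects in this way. Expectations involving $X$, $\tilde q$ or $q'$ are conditional on $q$.

The first lemma extends the one-bit drift estimate of [4] to products over all bits.

**Lemma 1** Let $\varphi_j:\{0,1\}\to(0,\infty)$ be nondecreasing, and put

$$\delta_j=v_j\frac{\varphi_j(1)-\varphi_j(0)}{E\varphi_j(Y_j)},\qquad D=\sum_j\delta_j,\qquad R=\frac{E\prod_j\varphi_j(X_j)}{\prod_jE\varphi_j(Y_j)}.$$

Then

$$R\le1-\frac1{800}\min\Big\{1,\frac D{\sqrt V}\Big\}\qquad\text{and}\qquad R\le2\exp\Big(-\frac{D^2}{4V+3D}\Big).$$

**Proof:** Given $|X|=i$, the winner is distributed as $Y$ given $|Y|=i$. By Efron's theorem [11], the conditional expectation of a nondecreasing function of independent Bernoulli variables, given their sum, is nondecreasing in the sum. Since $|X|$ decreases stochastically with $m$, we may assume $m=2$.

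Then $\Pr(X=x)=\Pr(Y=x)\,(1-E\operatorname{sgn}(|x|-|Y|))$. For $u\in[0,1]$, let $Y^u$ be independent of $Y$ and have independent bits with probabilities $q_j+u\delta_j$. Weighting the law of $Y$ by $\prod_j\varphi_j$ gives the law of $Y^1$. Hence

$$R=1-\psi(1),\qquad\text{where }\psi(u)=E\operatorname{sgn}(|Y^u|-|Y|).$$

The variable $|Y^1|-|Y|$ has mean $D$ and variance at most $2V+D$. Since $R\le2\Pr(|Y^1|\le|Y|)$, Bernstein's inequality gives the second bound.

For the first bound, let the subscript $-j$ denote omission of bit $j$. We have $\psi(0)=0$ and

$$\psi'(u)=\sum_j\delta_j\Pr\big(|Y^u_{-j}|-|Y|\in\{-1,0\}\big)\ge\sum_j\delta_jp_j(u),$$

where $p_j(u)=E\,\omega_j(|Y^u_{-j}|)$ and $\omega_j(i)=\Pr(|Y_{-j}|=i)$. The Chebyshev and Cauchy–Schwarz inequalities give

$$p_j(0)=\sum_i\omega_j(i)^2\ge\frac{(3/4)^2}{4\sqrt V+1}\ge\frac1{10\sqrt V}.$$

The variance of $|Y_{-j}|$ is at least $V/2$, so its characteristic function has modulus at most $e^{-Vx^2/\pi^2}$ for $|x|\le\pi$. By Fourier inversion,

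$$|\omega_j(i+1)-\omega_j(i)|\le\frac1{2\pi}\int_{\mathbb R}|x|e^{-Vx^2/\pi^2}dx\le\frac2V.$$

Thus $|p_j'(u)|\le2D/V$, and $p_j(u)\ge1/(20\sqrt V)$ as long as $uD\le\sqrt V/40$. Integrating $\psi'$ gives the first bound. Q.E.D.

**Lemma 2** For all $t$ we have $E\prod_jq_j(t)\le2^{-n}$. If $E\prod_jq_j(t)\le b^{-n}$ for all $t\ge2^{n/2}$, then $T(\mathrm{trap})\ge b^n/(8m)$.

**Proof:** Let $\phi_t(x)$ be the expected pheromone of a neutral bit $t$ steps after starting at $x$. Two neutral bits driven by the same uniform random numbers stay ordered, so $\phi_t$ is nondecreasing. Lemma 1 gives $E\prod_j\phi_t(q_j')\le\prod_j\phi_{t+1}(q_j)$. By induction and symmetry, $E\prod_jq_j(t)\le\phi_t(1/2)^n=2^{-n}$.

The optimum therefore appears within $t$ iterations with probability at most $2m2^{-n/2}+mtb^{-n}$. This is at most $1/2$ for $t\le b^n/(4m)$. Q.E.D.

Our potential functions are built from the following family. For $y\ge1$ and $\theta\ge0$, let

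$$g(x)=1+yxe^{\theta x},\qquad G_{y,\theta}(q)=\prod_jg(q_j),\qquad\pi_j=1-\frac1{g(q_j)},$$

$$N=\sum_j\pi_j(1-q_j),\qquad Z=\sum_jv_j\frac{g'(q_j)}{g(q_j)}=\sum_j\pi_j(1-q_j)(1+\theta q_j).$$

Since $ye^{\theta x}\ge\max\{y,g(x)-1\}$ on $[0,1]$, we have $g'\ge\frac12\min\{y,1+\theta\}\,g$. Consequently

$$N\le Z\le(1+\theta)N,\qquad Z\ge\tfrac12\min\{y,1+\theta\}V\ge V/2.\tag{4}$$

Fix the constants $c_0=10^{-5}$, $\eta=c_0/32$ and $K=2(24/c_0)^2$.

**Lemma 3** Let $\theta\le\min\{n,1/\rho\}$ and $G=G_{y,\theta}$.

(a) $EG(q')\le G(q)\exp\big(6\rho y+8\rho^2\theta Z-c_0\min\{1,\rho Z/\sqrt V\}\big)$.

(b) If $\rho y$, $\rho^2\theta Z$ and $\rho\theta\sqrt V$ are all at most $\eta$, and $Z\ge K\max\{y,y^2/(1+\theta)\}$, then $EG(q')\le(1-\rho)G(q)$.

(c) If $y=1$ and $Z<K$, then $V<2K$, $\sum_{j:q_j<1/2}q_j<4K$ and $k(1+\theta)<6Kn$.

**Proof:** (a) On $[0,1/n]$ we have $(\ln g)'\le6y$, so (2) gives $G(q')\le e^{6\rho y}G(\tilde q)$. Since $0\le g''\le2\theta g'$, the derivative $g'$ changes by a factor of at most $e^2$ over a distance $\rho$.

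Let $z_j\le1+\theta$ be the $j$th term of $Z$. A neutral step has mean zero and variance $\rho^2v_j$. By Taylor's formula,

$$Eg\big((1-\rho)q_j+\rho Y_j\big)\le g(q_j)(1+e^2\rho^2\theta z_j)\le16g(q_j).$$

Apply Lemma 1 to $\varphi_j(x)=g((1-\rho)q_j+\rho x)$. Here $\delta_j\ge\rho z_j/(16e^2)\ge\rho z_j/120$, and (a) follows.

(b) By (4), $Z/\sqrt V\ge24y/c_0$. So each positive term in the exponent of (a) is at most a quarter of the subtracted term. The exponent is then at most $-12\rho y$, and $e^{-12\rho}\le1-\rho$ for $\rho\le\eta$.

(c) The first two claims follow from $Z\ge V/2$. If $q_j\ge1/2$, then $\pi_j\ge1/3$ and hence $z_j\ge(1+\theta)/(6n)$. This gives the third claim. Q.E.D.

Lemma 3(b) applies only when $Z$ is neither too small nor too large. We therefore add up several functions $G_{y,\theta}$, weighted so that those outside their range are negligible.

Put $\alpha=\eta/4$, $\beta=\eta^2/128$, $r=\beta/(8K)$ and

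$$\sigma=\max\Big\{\rho,\frac6{rn}\Big\},\qquad I=\Big\lfloor\ln\frac r\sigma\Big\rfloor,\qquad y_i=e^{I-i},\qquad\beta_i=\frac\beta{(i+1)^3},\qquad b_i=\sum_{0\le u<i}\beta_u.$$

Let $M_l=2^{-l}\sigma^{-2}$ and $\lambda_l=\alpha(2^l-1)$. Let $l^*$ be the largest $l\ge0$ with $M_l\ge n$, or 0 if there is none. Define

$$\Gamma_{l,i}=e^{b_iM_l}\,G_{y_i,\lambda_l+i},\qquad\Phi_l=\sum_{i=0}^I\Gamma_{l,i},\qquad\Phi=\min_{0\le l\le l^*}\Phi_l.$$

**Lemma 4** There is an absolute constant $\sigma_0>0$ such that, if $\sigma\le\sigma_0$, then in every state

$$E\Phi(q')\le(1-\rho/2)\Phi(q)+e^{Cn}.$$

**Proof:** For small $\sigma_0$ we have $I\ge1$ and $b_I\le2\beta$, and every $l\le l^*$ satisfies

$$\sigma M_l\ge\frac6r,\qquad\sigma^2M_l\lambda_l\le\alpha\le\sigma^2M_l(1+\lambda_l)\le1,\qquad\sigma(1+\lambda_l+I)\le\frac16.\tag{5}$$

Let $l$ attain the minimum at $q$, and write $M=M_l$ and $\lambda=\lambda_l$. It suffices to bound $E\Phi_l(q')$.

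Let $N_i$ and $Z_i$ be the quantities $N$ and $Z$ for $G_{y_i,\lambda+i}$. Treating $i$ as a real variable, the derivative of $\ln G_{y_i,\lambda+i}$ is $-N_i$, and $N_i$ decreases with $i$. Hence

$$\Gamma_{l,i}\le e^{N_i-\beta_iM}\,\Gamma_{l,i+1}\quad(i<I),\qquad\Gamma_{l,i}\le e^{8\beta_iM-N_i}\,\Gamma_{l,i-1}\quad(i\ge1).\tag{6}$$

Lemma 3(a), (4) and (5) also give

$$E\Gamma_{l,i}(q')\le e^{1+N_i/4}\,\Gamma_{l,i}(q).\tag{7}$$

*Step 1: if $l\ge1$, then $s\le\sigma^2M^2$.* Suppose otherwise. For every $\theta\ge0$,

$$\frac{\partial}{\partial\theta}\ln G_{y_0,\theta}=\sum_j\pi_jq_j\ge s-\frac n{y_0}.$$

Since $n\le M$, (5) gives $n/y_0\le e\sigma M/r\le\sigma^2M^2/2$. Integrating from $\lambda_{l-1}$ to $\lambda_l$ yields $\Gamma_{l,0}\ge e^{\alpha M/4}\Gamma_{l-1,0}$. As $M\ge1/\sigma$ and $4\beta\le\alpha/8$, we obtain

$$\Phi_{l-1}\le(I+1)e^{4\beta M}\Gamma_{l-1,0}\le(I+1)e^{-\alpha M/8}\Phi_l<\Phi_l.$$

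This contradicts the choice of $l$.

*Step 2: the case $Z_I<K$.* Let $l'\in\{l,l+1\}$ with $l'\le l^*$. The logarithm of the $j$th factor of $\Gamma_{l',0}$ is at most $(y_0+\lambda_{l'})q_j\le2nq_j$. It is also at most $1+I+\lambda_{l'}\le2(1+I+\lambda)$. Lemma 3(c) therefore gives $\ln\Gamma_{l',0}\le20Kn$, and so

$$\Phi_{l'}\le\exp(b_IM_{l'}+21Kn).$$

If $l=l^*$, then $M<2n$. Otherwise $e^{b_IM}\le\Phi_l\le\Phi_{l+1}$, which forces $b_IM\le42Kn$. In both cases $\Phi_l\le e^{Cn}$, and (7) proves the lemma. From now on assume $Z_I\ge K$.

*Step 3: negligible terms.* Call $i$ irregular if $i<I$ and $N_i<\beta_iM/2$, or if $i\ge1$ and $N_i>16\beta_iM$. By (6) and (7), an irregular index has $E\Gamma_{l,i}(q')\le e^{1-\beta_iM/4}\Phi(q)$. Together these indices contribute at most

$$(I+1)e^{1-\beta_IM/4}\,\Phi(q)\le\exp(-\sigma^{-2/3})\,\Phi(q)\le\frac\rho2\Phi(q).$$

The last inequality uses (3) when $\sigma\ne\rho$.

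*Step 4: the remaining terms contract.* We verify the hypotheses of Lemma 3(b) for every other index $i$, with $\theta=\lambda+i$. Clearly $\rho y_i\le r\le\eta$.

The lower bound on $Z_I$ holds by assumption. For $i<I$, (5) and $(i+1)^3e^{-i}\le4$ give

$$K\max\Big\{y_i,\frac{y_i^2}{1+\theta}\Big\}\le Kre^{-i}M\le\frac{\beta_iM}2\le Z_i.$$

In the other two conditions we treat the summands $i$ and $\lambda$ of $\theta$ separately. If $i\ge1$, then (4) and (5) give $\sigma^2Z_i\le16\beta/(i+1)^2$. Hence

$$\sigma^2iZ_i\le\eta/2,\qquad\sigma i\sqrt V\le\sqrt{32\beta}=\eta/2.$$

If $\lambda>0$, then $l\ge1$, and Step 1 gives $\sigma\lambda\sqrt V\le\sigma^2\lambda M\le\alpha$. Moreover $Z_i\le(1+i)N_i+\lambda V$ and $(1+i)N_i\le M$, where for $i=0$ we use $N_0\le n\le M$. Thus $\sigma^2\lambda Z_i\le\alpha+\alpha^2\le\eta/2$.

Since $\rho\le\sigma$, Lemma 3(b) applies. These terms contribute at most $(1-\rho)\Phi(q)$. Q.E.D.

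**Theorem 1** Under (3), $T(\mathrm{trap})\ge(c\min\{n,1/\rho\})^n$.

**Proof:** If $\rho>\sigma_0$, the claim is trivial with $c\le\sigma_0$. Otherwise Lemma 4 applies. Since $\Phi(q(0))\le\Phi_0(q(0))\le e^{n^2}$, it gives $E\Phi(q(t))\le e^{Cn}$ for $t\ge2^{n/2}$. Also $\Phi\ge y_0^n\prod_jq_j$ and $y_0\ge r/(e\sigma)$. Lemma 2 completes the proof. Q.E.D.

A larger colony rarely lets many bits reach high pheromone values, and this leads to a second lower bound.

**Lemma 5** If $L^5\le m\le n$ and $n^{-1/2}\le\rho\le L^{-4}$, then $\Pr(k(t)>n/L)\le n^{-n}$ for all $t\ge2^{n/4}$.

**Proof:** Let $\theta=3L^2$, $G=G_{1,\theta}$ and $H=\exp(\theta s+V/4)$. Let $\Delta s$ and $\Delta V$ be the changes from $q$ to $\tilde q$.

Form $m_1=\lfloor m/2\rfloor$ disjoint pairs of ants. Then $|X|$ is at most the average, over the pairs, of the smaller number of ones in the pair. Apply Lemma 1 to each pair, with $\varphi_j(x)=e^{ux}$ and $u=2\theta\rho/m_1\le1$. Using $D\ge uV/2$, $Ee^{u(Y_j-q_j)}\le e^{u^2v_j}$ and $\min\{1,x\}\ge x-x^2$, we get

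$$\ln Ee^{2\theta\Delta s}\le m_1\big(2u^2V-cu\sqrt V\big)\le\rho^2V/4-c\theta\rho\sqrt V.$$

In a neutral step the change of $v_j$ has mean $-\rho^2v_j$ and modulus at most $\rho|Y_j-q_j|$. The law of $X$ is at most $m$ times that of $Y$. Hence $Ee^{a\Delta V}\le m\exp((a^2-a)\rho^2V)$ for $1/2\le a\le1/\rho$. Jensen's inequality, Cauchy–Schwarz and (2) now give

$$\ln\frac{EH(q')}{H(q)}\le(\theta+1)\rho-c\theta\rho\sqrt V+\frac14\Big(\frac La+\big(a-\tfrac12\big)\rho^2V\Big).$$

Taking $a=1/2$ shows that $EH(q')\le nH(q)$ always. Taking $a=1/2+1/(\rho\sqrt V)$ shows that $EH(q')\le(1-\rho)H(q)$ if $V\ge V_1$, where $V_1$ is a large absolute constant.

For $g(x)=1+xe^{\theta x}$ we have

$$\max\{0,\theta x+\ln x\}\le\ln g(x)\le\theta x+xe^{-\theta},$$

where the upper bound follows from the convexity of $x+e^{-\theta x}$. Therefore $V/4-1\le\ln(H/G)\le3\theta V$. Also $g'/g\le\theta+\min\{e^{\theta x},1/x\}\le2\theta$, so $Z\le2\theta V$.

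Put $B=6\theta V_1$ and $\Psi=H+e^BG$. The term $H$ contracts by $1-\rho$ unless $V<V_1$, in which case $EH(q')\le ne^{-B/2}\Psi(q)$. For the other term there are three cases.

- If $V>16B$, Lemma 3(a) gives $e^BEG(q')\le e^{B+2-V/8}H(q)\le e^{2-B}\Psi(q)$.
- If $V\le16B$ and $Z\ge K$, then $\rho\theta\sqrt V=O(1/L)$ and Lemma 3(b) applies.
- If $Z<K$, parts (c) and (a) of Lemma 3 give $e^BEG(q')\le e^{Cn}$.

Thus $E\Psi(q')\le(1-\rho/2)\Psi(q)+e^{Cn}$. Since $\Psi(q(0))\le e^{n^2}$, we get $EH(q(t))\le e^{Cn}$ for $t\ge2^{n/4}$. Finally, $k>n/L$ implies $H\ge e^{3nL/2}$, and Markov's inequality finishes the proof. Q.E.D.

**Theorem 2** Under (3), if $L^5\le m\le n$ and $\rho\le L^{-4}$, then $T(\mathrm{trap})\ge(cn\rho/L)^n$.

**Proof:** If $n\rho^2<31L$, this follows from Theorem 1. Otherwise let $y=n\rho/(22L)$ and $U=G_{y,0}$. For this product, Lemma 1 has $D=\rho N$, and $V\le2N$ by (4). Truncation costs a factor of at most $e^{\rho y}$, so

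$$EU(q')\le e^{\rho y}\min\{1,2e^{-\rho^2N/11}\}\,U(q).$$

If $N\ge n/L$, this is at most $U(q)/2$. If $N<n/L$ and $k\le n/L$, then

$$\ln U(q)\le(1+L)\sum_j\pi_j\le(1+L)(2N+k)\le6n.$$

In every state $U\le n^n$. Lemma 5 therefore gives $EU(q(t+1))\le\frac12EU(q(t))+e^{7n}+1$ for $t\ge2^{n/4}$. Since $U\ge y^n\prod_jq_j$, Lemma 2 completes the proof. Q.E.D.

## IV. UPPER BOUNDS ON ARBITRARY PROBLEMS

Now let $f$ and the starting pheromone $q(0)\in[1/n,1-1/n]^n$ be arbitrary. By exchanging 0 and 1 at some positions, we may assume that $1^n$ is optimal. As in [10], we bound the probability of a short lucky run. The run is constructed by size-biasing, a device familiar from branching processes [12].

Fix a horizon $h\le64n$ and a probability vector $(w_0,\dots,w_{h-1})$. A *guided bit* draws an activation time $A$ with $\Pr(A=t)=w_t$. It then follows (1), with

$$\Pr(X(t)=1\mid\text{past},A)=\begin{cases}q(t),&t<A,\\1,&t=A,\\q(t)+\rho(1-q(t)),&t>A.\end{cases}$$

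We omit the index $j$ when discussing a single bit.

Let $Q$ be a law under which the bits are independent and each is guided or neutral. Let $P$ be the law under which all bits are independent and neutral. Let $\Lambda_j$ be the likelihood ratio of $Q$ to $P$ for the sequence $X_j(0),\dots,X_j(h-1)$. Finally, put

$$F_t=\Pr\big(f(Y)\le f(X(t))\mid q(t),X(t)\big),$$

where $Y$ is a fresh string drawn from $q(t)$.

**Lemma 6** The probability $p$ that MMAS constructs $1^n$ from the pheromone $q(h)$ satisfies

$$-\ln p\le\sum_jE_Q\ln\frac{\Lambda_j}{q_j(h)}+(m-1)\sum_{t<h}E_Q(-\ln F_t).\tag{8}$$

A guided bit contributes at most $\ln\big(C(1+n\max_tw_t)/\rho\big)$ to the first sum.

**Proof:** The first ant wins whenever no other ant is fitter. Hence

$$p\ge E_P\Big[\prod_tF_t^{m-1}\prod_jq_j(h)\Big]\ge E_Q\Big[\prod_tF_t^{m-1}\prod_j\frac{q_j(h)}{\Lambda_j}\Big],$$

and Jensen's inequality gives (8).

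After activation, the one-step likelihood ratio equals $\tilde q(t+1)/q(t)$ for both values of $X(t)$. Also $q(a+1)\ge\rho/2$ whenever $X(a)=1$. By (2) and $h\le64n$, the products below telescope up to a constant factor:

$$\Lambda=\sum_aw_a\frac{X(a)}{q(a)}\prod_{a<t<h}\frac{\tilde q(t+1)}{q(t)}\le\frac{Cq(h)}\rho\sum_aw_a\frac{X(a)}{q(a)}.$$

The same ratio shows that, after activation, $E_Q[1/q(t+1)\mid q(t)]\le(1+2\rho/n)/q(t)$. So $E_Q[1/q(a)\mid A]\le C/\rho$ when $A<a$. Distinguishing the cases $A>a$, $A=a$ and $A<a$ gives $E_Q[X(a)/q(a)]\le C+nw_a$. Another application of Jensen's inequality proves the claim. Q.E.D.

A lower bound $p_0$ on $p$ that holds for every starting state gives $T(f)\le(h+1)/p_0$.

It remains to bound the second sum in (8). The guided strings have a different law from ordinary ones. However, $f$ sees only the strings and not the pheromone, and we show that it cannot consistently rank the guided strings low.

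In Lemmas 7 and 8, all bits are guided, $1/n\le\rho\le1/512$, and

$$h=64n,\qquad u_t:=\Pr(A\ge t)=(1-t/h)^2.\tag{9}$$

This choice gives $w_t\le2/h$ and $w_t^2/u_t\le4/h^2$.

**Lemma 7** Let $t<h$ and $\nu(S)=E_Q[1-q(t);\ q(t)\in S,\ A<t]$. Then $\nu((0,x])\le Bx$ for $0<x\le1$, where $B=32/(\rho^2h)$.

**Proof:** Let $z_0,z_1,\dots$ be the pheromone of an activated bit with $z_0=\rho$. This chain is monotone in its starting point, and $q(A+1)\ge\rho$. Since $(1-z)1_{z\le x}$ decreases in $z$, we have $\nu((0,x])\le2S_x/h$, where

$$S_x=\sum_{u<h}E[1-z_u;\ z_u\le x].$$

Let $\phi(z)=z/(z+x)$. Direct calculation shows that its drift before truncation is

$$\frac{x^2\rho^2(1-z)}{(z+x)\,((1-\rho)z+x)\,((1-\rho)z+\rho+x)}\ \ge\ \frac{\rho^2(1-z)}{8(x+\rho)}\,1_{z\le x}.$$

Truncation lowers $\phi$ by at most $4x\rho/n$ per step. The total increase of $\phi$ is at most $1-\phi(\rho)=x/(x+\rho)$. Hence

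$$S_x\le\frac{8(x+\rho)}{\rho^2}\Big(\frac x{x+\rho}+256x\rho\Big)\le\frac{16x}{\rho^2}.$$

Q.E.D.

**Lemma 8** For every $f$ and every $t<h$, we have $E_Q(-\ln F_t)\le25$.

**Proof:** Let $\ell\ge1$, and draw fresh strings $Y^{(0)},\dots,Y^{(\ell)}$ from $q(t)$. We compare the law $\mu$ of $(X(t),Y^{(1)},\dots,Y^{(\ell)})$ with the exchangeable law $\mu_0$ of $(Y^{(0)},\dots,Y^{(\ell)})$. Both are products over the bits.

We first bound, for one bit, the divergence $\chi^2=\sum(\mu-\mu_0)^2/\mu_0$. It can only increase if we reveal whether $A<t$ and, when $A\ge t$, also reveal $q(t)$.

Given $A\ge t$, activation occurs at time $t$ with probability $w_t/u_t$, independently of $q(t)$. This event therefore contributes at most $nw_t^2/u_t\le4n/h^2$.

Now consider the event $A<t$. For $y\in\{0,1\}^\ell$, put $b_y(x)=x^{|y|}(1-x)^{\ell-|y|}$ and $a_y=\int b_y\,d\nu$. Under $\mu_0$, the outcome $(0,y)$ has probability $a_y$, and $(1,y)$ has probability at least $\int xb_y\,d\nu$. Under $\mu$ each of these probabilities changes by $\rho a_y$. The contribution is thus at most

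$$\rho^2\sum_y\Big(a_y+\frac{a_y^2}{\int xb_y\,d\nu}\Big).$$

By Lemma 7, $\sum_ya_y\le B$. For $y=0$, the same lemma gives

$$\int xb_0\,d\nu\ge\int_0^{a_0/B}(a_0-Bx)\,dx=\frac{a_0^2}{2B}.$$

For $y\ne0$, Cauchy–Schwarz bounds the sum of the fractions by

$$\int\frac{1-(1-x)^\ell}x\,d\nu\le\int\min\{\ell,1/x\}\,d\nu\le B(1+\ln\ell).$$

So one bit has $\chi^2\le4n/h^2+32(4+\ln\ell)/h$. Since $1+\chi^2$ is multiplicative over independent bits, the full strings satisfy $1+\chi^2\le e^3\sqrt\ell$.

Consider the event that the first string is strictly less fit than all the others. Its probability under $\mu_0$ is at most $1/(\ell+1)$, and under $\mu$ it equals $E_Q(1-F_t)^\ell$. Cauchy–Schwarz gives $E_Q(1-F_t)^\ell\le5\ell^{-1/4}$. Therefore

$$E_Q(-\ln F_t)=\sum_{\ell\ge1}\frac{E_Q(1-F_t)^\ell}\ell\le5\sum_{\ell\ge1}\ell^{-5/4}\le25.$$

Q.E.D.

**Theorem 3** Under (3), every $f$ satisfies $T(f)\le\min\{n,C^m/\rho\}^n$.

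**Proof:** Each ant constructs $1^n$ with probability at least $n^{-n}$. This gives the bound $n^n$ and settles the case $\rho<1/n$.

Otherwise guide all bits according to (9). The first sum in (8) is at most $n\ln(C/\rho)$. If $\rho\le1/512$, Lemma 8 gives $\sum_tE_Q(-\ln F_t)\le Cn$.

If $\rho>1/512$, we use the entropy inequality $E_Q\xi\le E_Q\ln(dQ/dP)+\ln E_Pe^\xi$ with $\xi=-\frac12\sum_t\ln F_t$. Under $P$ and given the past, $\Pr(F_t\le x)\le x$, so $E_Pe^\xi\le2^h$. Lemma 6 gives $E_Q\ln(dQ/dP)\le Cn$. Again $\sum_tE_Q(-\ln F_t)\le Cn$.

In both cases (8) yields $p\ge(\rho/C^m)^n$ from every starting state. Q.E.D.

For larger colonies we replace Lemma 8 by an estimate based on reverse hypercontractivity. That method goes back to Borell [13] (see also [14]), and we prove the version needed here.

**Lemma 9** Let the pairs $(q_j,X_j)\in[1/n,1-1/n]\times\{0,1\}$ be independent, with $Eq_j=p_j$, $EX_j=p_j+d_j$ and $\operatorname{Var}q_j\le p_j(1-p_j)/2$. Let $F=\Pr(f(Y)\le f(X)\mid q,X)$, where $Y$ is a fresh string drawn from $q$. Then

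$$E(-\ln F)\le100L(5+\Delta),\qquad\text{where }\Delta=\sum_j\frac{d_j^2}{p_j(1-p_j)}.$$

**Proof:** Let $\varepsilon=1/(100L)$. We claim that every positive function $\varphi$ satisfies

$$\Big(E\big[E(\varphi(Y)\mid q)^{-\varepsilon}\big]\Big)^{-1}\ge E\big[\varphi(Y)^\varepsilon\big].\tag{10}$$

Consider first one bit. By symmetry and scaling, take $\varphi(0)=1$ and $\varphi(1)=e^x$ with $x>0$. Put $\xi=\ln(1-q+qe^x)$ and $u=1-e^{-\varepsilon x}$. Then (10) reads

$$E[e^{-\varepsilon\xi}]\,(1-(1-p)u)\le1-u.\tag{11}$$

By convexity on $[1/n,1]$ we have $q^{-\varepsilon}\le1+(1-q)/25$. Since $e^{-\varepsilon\xi}\le(1-u)q^{-\varepsilon}$, this proves (11) for $u\ge1/25$.

For $u<1/25$, put $\zeta=E\xi/x-p$. As a function of $x$, the difference $\xi-qx$ has value and slope zero at 0, and second derivative at least $q(1-q)e^{-x}$. Together with $E[q(1-q)]\ge p(1-p)/2$, this gives

$$\zeta\ge p(1-p)\min\{x,1\}/12\ge2p(1-p)u.$$

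Since $0\le\xi\le x$, convexity gives $Ee^{-\varepsilon\xi}\le1-(p+\zeta)u$. So (11) follows from $(p+\zeta)(1-p)u\le\zeta$, which holds by the last display.

The left side of (10) is a harmonic mean, and the harmonic mean is concave. Applying the one-bit inequality to one coordinate at a time therefore proves (10) for $n$ bits. By taking limits, (10) also holds for indicators of nonempty sets.

For $i\ge0$, let $a_i$ be the least value with $\Pr(f(X)\le a_i)\ge2^{-i}$, and let $S_i=\{x:f(x)\le a_i\}$. The unconditional laws of $X$ and $Y$ satisfy $1+\chi^2\le e^\Delta$, so $\Pr(Y\in S_i)\ge4^{-i}e^{-\Delta}$. By (10), the variable

$$W=\sum_{i\ge0}8^{-i}\Pr(Y\in S_i\mid q)^{-\varepsilon}$$

has $EW\le2e^\Delta$. Let $J$ be the least $i$ with $a_i\le f(X)$. Then $\Pr(J>i)\le2^{-i}$, so $EJ\le2$. Since $F^{-\varepsilon}\le8^JW$, we get $\varepsilon E(-\ln F)\le2\ln8+\ln2+\Delta$. Q.E.D.

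**Theorem 4** Under (3), every $f$ satisfies $T(f)\le\big(Cm^2L^4\max\{m/\rho,\ n\rho\}\big)^n$.

**Proof:** Let $\gamma=1/(mL)$, $h_*=\min\{\gamma n,1/(\rho^2L)\}$, $h=\lfloor h_*\rfloor$ and $h'=\lfloor\gamma^2h/L\rfloor$. The claimed bound equals $(CnL/(\rho\gamma^2h_*))^n$. If $\rho\gamma^2h_*/L<4$, it follows from $T(f)\le n^n$. Otherwise

$$h'\ge\frac{\gamma^2h_*}{4L},\qquad\rho h'\ge1,\qquad\rho h\ge L,\qquad\rho\le L^{-2},$$

and it suffices to prove $p\ge(c\rho h'/n)^n$.

We guide the bits with $q(0)<1/2$ and leave the others neutral. With probability $\gamma$, the time $A$ is drawn with weights proportional to $e^{Lt/h}$. Otherwise it is uniform on the last $h'$ times. Then $\max_tw_t\le C/h'$.

*Means.* For one bit, write $p_t=E_Qq(t)$, $d_t=E_QX(t)-p_t$ and $W_t=\Pr(A<t)$. Given $A$, the mean pheromone stays within $\rho+\rho^2h+\rho h/n=O(1/L)$ of $q(0)$. For a guided bit it is therefore at most $3/4$, and

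$$\rho W_t/4\le d_t\le w_t+\rho W_t.\tag{12}$$

For $u\le t$, (2) gives

$$2p_t\ge p_u+\rho\sum_{u\le i<t}d_i.\tag{13}$$

A neutral bit has $d_t=0$, and it also satisfies $2(1-p_t)\ge1-p_u$.

*Variances.* Given $A$, the conditional mean of $\tilde q(t+1)$ is affine in $q(t)$ with slope in $[0,1]$. Truncation does not increase variance. Hence

$$E_Q\operatorname{Var}(q(t)\mid A)\le\rho^2\sum_{u<t}\operatorname{Var}X(u).$$

For a neutral bit this is at most $4\rho^2hp_t(1-p_t)$. For a guided bit, (13) bounds it by $(2\rho^2h+2\rho)p_t$. The nonnegative variable $E_Q[q(t)\mid A]$ ranges over an interval of length $O(1/L)$, so its variance is $O(p_t/L)$. Thus every bit has $\operatorname{Var}q(t)\le Cp_t(1-p_t)/L$, and Lemma 9 applies at every time.

*The first sum in (8).* For a neutral bit, Chebyshev's inequality gives $\Pr(q(h)<1/4)\le C/L$. Since $-\ln q(h)\le L$, the bit contributes $O(1)$. With Lemma 6, the first sum is at most $n\ln(Cn/(\rho h'))$.

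*The second sum in (8).* Consider a guided bit and put $e_t=\gamma e^{L(t-h)/h}$, so that $e_0=\gamma/n$ and $W_t\ge e_t-e_0$. We have

$$p_t\ge c\rho^2he_t/L.$$

For $t\ge3h/L$ this follows from (12) and (13), and for smaller $t$ from $p_t\ge1/n$.

If $t<h-h'$, then $w_t\le CLe_t/h$ and $W_t\le2e_t$. Hence $d_t\le C\rho e_t$ and $d_t^2/p_t\le CLe_t/h$. If $t\ge h-h'$, then $d_t\le C\rho$ and $e_t\ge\gamma/3$, so $d_t^2/p_t\le CL/(\gamma h)$. Summing over $t$,

$$\sum_{t<h}\frac{d_t^2}{p_t(1-p_t)}\le C\gamma+\frac{CLh'}{\gamma h}\le C\gamma.$$

By Lemma 9, the last term of (8) is at most $CmL(h+\gamma n)\le Cn$. This proves the required bound on $p$. Q.E.D.

## V. RUNTIME ESTIMATION

We now combine the four bounds into the main result.

**Theorem 5** Consider the MMAS of Section II under (3).

(a) For every fixed $m\ge2$ there is a constant $C_m$ such that

$$\big(c\min\{n,1/\rho\}\big)^n\le T(\mathrm{trap})\le T^*\le\big(C_m\min\{n,1/\rho\}\big)^n.$$

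(b) Let $\rho=n^{-a+o(1)}$ with $a>0$ constant, and let $m=n^{o(1)}$. Then $T(\mathrm{trap})$ and $T^*$ are both $n^{(\kappa+o(1))n}$ in each of the following cases.

| Evaporation | Number of ants | $\kappa$ |
|---|---|---|
| $a\ge1$ | any $m=n^{o(1)}$ | $1$ |
| $1/2\le a<1$ | any $m=n^{o(1)}$ | $a$ |
| $0<a<1/2$ | $m=o(\ln n)$ | $a$ |
| $0<a<1/2$ | $\ln^5n\le m\le n^{o(1)}$ | $1-a$ |

**Proof:** Part (a) and the first and third rows follow from Theorems 1 and 3. The second row follows from Theorems 1 and 4, and the fourth from Theorems 2 and 4. Q.E.D.

For example, take two ants and the evaporation rate $\rho=\Theta(1/(\sqrt n\log n))$ of [4]. This algorithm optimizes OneMax in $O(n\log n)$ iterations, and by Theorem 5(a) its worst-case runtime is $\Theta(\sqrt n\log n)^n$.

## VI. CONCLUSIONS

For iteration-best MMAS with the standard pheromone limits, a fixed number $m\ge2$ of ants and $\rho\ge2^{-\sqrt n}$, the worst-case runtime is $\Theta(\min\{n,1/\rho\})^n$. The $n$-bit trap attains it up to the constant in the base. In the ranges of Theorem 5(b), the trap also has the worst-case exponent for growing colonies. When $\rho=n^{-a}$ with $0<a<1/2$, a colony of $\ln^5n$ ants has a far longer worst-case runtime than a colony of two.

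We have not determined the constant in the base. For $a<1$, the exponent remains open for polynomially large colonies. For $a<1/2$, it also remains open in the transition between about $\ln n$ and $\ln^5n$ ants.
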